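# Subsampling in Smoothed Range Spaces with Arbitrary Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Zheng smooth a geometric range by applying a kernel to the distance from its boundary, and they construct $\varepsilon$-samples when that boundary is flat or algebraic. We ask what happens when the range is any convex set, or any set at all. The binary range spaces then have no $\varepsilon$-samples of sublinear size. The smoothed ones do, and we determine the optimal exponent of $1/\varepsilon$ in every dimension $d\ge2$. For convex sets it is $\gamma=\max\{1,\,2d/5,\,(d-1)/2\}$, which is $6/5$ in $\mathbb R^3$ and $8/5$ in $\mathbb R^4$. For arbitrary sets it is $\max\{\gamma,d/\beta\}$, when the kernel behaves like $1-z^\beta$ near $0$. One algorithm attains all of these exponents without knowing the kernel or its width.

## 1 Introduction

A smoothed range [PZ] assigns each point a value in $[0,1]$, determined by the side of the boundary it lies on and its distance from that boundary. This definition makes sense for any boundary. The existing analysis, however, needs a boundary with few parameters. This paper asks whether smoothing can replace that assumption, as one would like in the following scenarios.

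- **(S1)** A summary of noisy spatial data must estimate the mass of any convex region, with no limit on its number of facets. How large must the summary be?
- **(S2)** The regions are districts or freehand selections, and nothing is known about their shape. Is there still a small summary, and does the choice of kernel matter?
- **(S3)** The summary must be built before the kernel and the noise level are known. Can it still be smaller than a random sample?

Let the data lie in $[0,1]^d$, and let $w\le 1$ be the smoothing width. Throughout,
$$\gamma=\max\Big\{1,\ \frac{2d}5,\ \frac{d-1}2\Big\}.$$

**Main contributions.**

- Smoothed convex sets have $\varepsilon$-samples of optimal size $\Theta(\varepsilon^{-\gamma})$ for constant $w$, up to logarithmic factors when $d=3$ or $5$ (Theorems 2 and 4). For $d=2,3$ this is no larger than the bound of [PZ] for smoothed halfspaces alone.
- For arbitrary smoothed sets the optimal size is $\Theta(w^{-d}\varepsilon^{-\max\{\gamma,d/\beta\}})$, where $\beta$ is the order of the kernel (Theorems 3 and 5). Logarithmic factors are again lost in a few cases, specified there.
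- All upper bounds come from one random subset (Theorem 1). It replaces the min-cost matching of [PZ] by a distribution on $(d+2)$-tuples of data points, on which every convex Lipschitz function is nearly affine on average (Lemma 1).

The optimal exponents of $1/\varepsilon$ are as follows.

| ranges | kernel | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| convex | any (Section 2.1) | $1$ | $6/5$ | $8/5$ | $(d-1)/2$ |
| arbitrary | tricube | $1$ | $6/5$ | $8/5$ | $(d-1)/2$ |
| arbitrary | Gaussian, Epanechnikov | $1$ | $3/2$ | $2$ | $d/2$ |
| arbitrary | triangle | $2$ | $3$ | $4$ | $d$ |

## 2 Definitions and Background

Fix $d\ge2$, a finite set $P\subset[0,1]^d$, and $0<w\le1$. For a cube of side $\ell$, read $\ell/w$ for $1/w$. For a family $\mathcal F$ of functions and a nonempty $Q\subset P$, let
$$\mathrm{err}(Q,\mathcal F)=\sup_{f\in\mathcal F}\Big|\frac1{|P|}\sum_{p\in P}f(p)-\frac1{|Q|}\sum_{q\in Q}f(q)\Big|.$$
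We call $Q$ an *$\varepsilon$-sample* of $(P,\mathcal F)$ if this is at most $\varepsilon$. The constants $c,C>0$, and those in asymptotic notation, depend only on $d$ and the kernel. We always assume that $\varepsilon$ is below such a constant.

For smoothed halfspaces, Phillips and Zheng [PZ] build on [Ph] to obtain size
$$O\Big(w^{-2(d-1)/(d+2)}\big(\varepsilon^{-1}\sqrt{\log(1/w\varepsilon)}\big)^{2d/(d+2)}\Big).$$
With the triangle kernel, a smoothed halfspace is a difference of two ReLU functions. Results on zonoid approximation [BL, Mat, Sie] then give weighted samples of size $O(\varepsilon^{-2d/(d+3)})$ for constant $w$. Near-optimal bounds are also known for kernel density estimates with positive definite kernels [PT, BR]. All of these families have finitely many parameters.

The other tool in [PZ] transfers samples from a linked binary range space. It gives nothing for convex sets: if $P$ is in convex position, the binary range $\mathrm{conv}(Q)$ forces $|Q|\ge(1-\varepsilon)|P|$. Classical work on the discrepancy of convex sets [Sch, Beck] avoids this obstacle by approximating the uniform measure.

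The closest earlier results for families like ours use metric entropy. Let $H(\mathcal F,\delta)$ be the logarithm of the least number of sup-norm balls of radius $\delta$ that cover $\mathcal F$.

**Bronshtein's theorem [Bro].** *For fixed $j\ge1$ and $L$, the convex functions on $[0,1]^j$ that are $L$-Lipschitz and bounded by $L$ have entropy $H=O(\delta^{-j/2})$.*

Standard chaining turns such estimates into bounds for random samples. This gives the rates for empirical optimal transport in [CRLVP, MN], namely $m^{-\min\{\beta,2\}/d}$ for $m$ points, cost $\|x-y\|^\beta$ and $d\ge5$. It would also give those of our upper exponents that are at least $2$. But a random sample needs $\Omega(\varepsilon^{-2})$ points even for one range. The main new content here is the exponents below $2$, together with the lower bounds.

### 2.1 Kernels

A *kernel of order $\beta\ge1$* is a nonincreasing Lipschitz function $k:[0,\infty)\to[0,1]$ with $k(0)=1$ and the following properties.

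- **(K1)** The derivative $k'$ has bounded variation. Either $k$ vanishes on $[1,\infty)$, or $k$ is the Gaussian $e^{-z^2}$.
- **(K2)** For $0<z\le1$ we have $1-k(z)\ge cz^\beta$, and $k'\cdot\mathbf 1_{[z,2z)}$ has total variation $O(z^{\beta-1})$.

The triangle kernel $(1-z)_+$ has order $1$. The Epanechnikov kernel $(1-z^2)_+$ and the Gaussian have order $2$. The tricube kernel $(1-z^3)_+^3$ has order $3$.

## 3 New Definitions

### 3.1 Smoothed Ranges with Arbitrary Boundaries

For any $A\subset\mathbb R^d$ we use the formula of [PZ]:
$$v_A(p)=\begin{cases}1-\frac12k(\mathrm{dist}(p,\partial A)/w)&p\in A,\\[2pt] \frac12k(\mathrm{dist}(p,\partial A)/w)&p\notin A.\end{cases}$$
Here $\mathrm{dist}(p,\emptyset)=\infty$ and $k(\infty)=0$. Equivalently,
$$v_A(p)=\tfrac12+\tfrac12k\big(\mathrm{dist}(p,A)/w\big)-\tfrac12k\big(\mathrm{dist}(p,\mathbb R^d\setminus A)/w\big).\tag{1}$$
Let $\mathcal A_w=\{v_A:A\subset\mathbb R^d\}$, and let $\mathcal C_w$ be the subfamily given by closed convex sets. We write $\mathrm{sde}_P(A)$ for the average of $v_A$ over $P$.

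### 3.2 Regular Families

The upper bounds use only three properties of these functions. For $0<r\le1$, a family $\mathcal F$ of functions on $[0,1]^d$ is *$r$-regular* if the following hold.

- **(R1)** Each $f\in\mathcal F$ is bounded by $C$ and is $(C/r)$-Lipschitz.
- **(R2)** For each $f\in\mathcal F$, the function $r^2f$ is a difference of two convex $C$-Lipschitz functions.
- **(R3)** $H(\mathcal F,\delta)\le Cr^{-d}\delta^{-(d-1)/2}$ for $0<\delta\le1$.

To state the rates, let $\kappa=1/2$ if $d=3$, let $\kappa=1$ if $d=5$, and let $\kappa=0$ otherwise. Define
$$\Psi(t)=t^{d/\gamma}\big(1+\ln(1/t)\big)^\kappa\quad(0<t\le1),\qquad \Psi(t)=1\quad(t\ge1).$$
This function is nondecreasing, and $\Psi(2t)=O(\Psi(t))$.

## 4 Convex Functions and Distance Functions within Cubes

### 4.1 Tuples in Place of Matchings

Let $D=d+2$. For each set $T$ of $D$ points, fix an affine dependence $(\lambda_p)_{p\in T}$, normalized so that
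$$\sum\lambda_p=0,\qquad \sum\lambda_p\,p=0,\qquad \sum|\lambda_p|=1.$$
The functional $\lambda_T(f)=\sum_{p\in T}\lambda_pf(p)$ vanishes on affine functions.

On a tuple of diameter $N^{-1/d}$, a convex function with a crease can have $|\lambda_T(f)|$ of order $N^{-1/d}$. The next lemma achieves the square of this on average, for any point set. Its proof combines Minty's parametrization of monotone maps [Min] with the duality behind spanning trees of low crossing number [CW, HP].

**Lemma 1.** *Let $X\subset[0,1]^d$ have $N\ge2D$ points. There is a distribution $\pi$ on $D$-subsets of $X$ of diameter $O(N^{-1/d})$ such that*

1. *$\Pr_\pi[p\in T]\le2D/N$ for every $p\in X$, and*
2. *$\mathbf E_\pi|\lambda_T(f)|=O(N^{-2/d})$ for every convex $1$-Lipschitz function $f$ on $[0,1]^d$.*

*Proof.* Let $\mathcal M$ be the polytope of maps $g:X\to[-1,1]^d$ that satisfy $\langle g_p-g_q,p-q\rangle\ge0$ for all $p,q$. Put
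$$\mathrm{cost}_g(T)=\sum_{\{p,q\}\subset T}\langle g_p-g_q,p-q\rangle,$$
which is linear in $g$. Divide $[-1,2]^d$ into $\lfloor(N/2D)^{1/d}\rfloor^d$ equal cubes, of diameter $\Delta=O(N^{-1/d})$. Let $\Pi$ be the polytope of distributions on $D$-subsets of diameter at most $\Delta$ that satisfy property 1.

Fix $g\in\mathcal M$, and assign each $p$ to a cube containing $p+g_p$. Two points assigned to the same cube satisfy
$$\|p-q\|^2+2\langle g_p-g_q,p-q\rangle\le\|(p+g_p)-(q+g_q)\|^2\le\Delta^2,$$
and both terms on the left are nonnegative. Split the points assigned to each cube into disjoint $D$-tuples. At most $N/2$ points are left over in total, so there are at least $N/(2D)$ tuples. The uniform distribution on them lies in $\Pi$ and has expected cost $O(\Delta^2)$.

The expected cost is bilinear in $(\pi,g)$. By the minimax theorem, a single $\pi\in\Pi$ has expected cost $O(\Delta^2)$ for all $g\in\mathcal M$.

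Now let $f$ be convex and $1$-Lipschitz, and choose subgradients $g_p$ of norm at most $1$. Then $g\in\mathcal M$, and
$$0\le f(q)-f(p)-\langle g_p,q-p\rangle\le\langle g_q-g_p,q-p\rangle .$$
Fixing $p\in T$ and subtracting this affine function from $f$ gives $|\lambda_T(f)|\le\mathrm{cost}_g(T)$. ∎

The distribution $\pi$ can be found by a linear program of size $N^{O(d)}$.

### 4.2 Regularity of Smoothed Ranges

Distance functions have the entropy of convex functions in one fewer variable. Let $\mathcal E$ consist of the $1$-Lipschitz functions $F$ on $[0,1]^d$ such that

- $F(0)=0$ and $F(x)+\|x\|^2$ is convex, and
- for every $x$, some $y$ on the boundary of the cube has $F(y)=F(x)+\|x-y\|$.

**Lemma 2.** *$H(\mathcal E,\delta)=O(\delta^{-(d-1)/2})$.*

*Proof.* Let $F_1,F_2\in\mathcal E$. Given $x$, take the point $y$ provided for $F_1$. Since $F_2(x)\ge F_2(y)-\|x-y\|$, we have $F_1(x)-F_2(x)\le F_1(y)-F_2(y)$. So the sup-distance between two members of $\mathcal E$ is attained on the boundary. Apply Bronshtein's theorem to $F+\|x\|^2$ on each of the $2d$ facets. ∎

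**Lemma 3.** *The family $\{wv:v\in\mathcal C_w\}$ is $1$-regular.*

*Proof.* The sets $\emptyset$ and $\mathbb R^d$ give constants. Any other closed convex set $K$ has the signed distance function
$$s_K(x)=\max_{\|u\|=1}\Big(\langle u,x\rangle-\sup_{y\in K}\langle u,y\rangle\Big),$$
which is convex, $1$-Lipschitz, and positive outside $K$. We have $wv_K=\Phi\circ s_K$, where $\Phi'(z)=\frac12k'(|z|/w)$. This gives (R1).

By (K1), $\Phi'$ is a difference of two nonnegative nondecreasing functions bounded by $C$. So $\Phi$ is a difference of two convex nondecreasing $C$-Lipschitz functions. Composing them with $s_K$ gives (R2).

Starting from $x$, the function $s_K$ grows at unit rate in the maximizing direction $u$. Hence $s_K-s_K(0)\in\mathcal E$. If $|s_K(0)|>\sqrt d+1/\delta$, then $wv_K$ is within $k(1/\delta)\le\delta$ of the constant $0$ or $w$. Otherwise $O(\delta^{-2})$ values suffice to approximate $s_K(0)$ within $\delta$. Lemma 2 now gives (R3). ∎

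For arbitrary sets we treat one scale of distances at a time.

**Lemma 4.** *Let $g$ be Lipschitz with $g(0)=0$. Suppose $g'$ vanishes outside $[1,2]$ and has total variation at most $1$. For every $R>0$, the family $\{g(\mathrm{dist}(\cdot,G)/R):G\subset\mathbb R^d\}$ is $r$-regular with $r=\min\{R,1\}$.*

*Proof.* The empty set gives a constant, so let $G$ be nonempty, and closed without loss of generality. Put $f=g(\mathrm{dist}(\cdot,G)/R)$. Since $|g'|\le1$, (R1) holds.

The derivative of $z\mapsto g(\sqrt z)$ vanishes outside $[1,4]$ and has total variation $O(1)$. So $g(\sqrt z)=\int\min\{z,s\}\,d\mu(s)$ for a signed measure $\mu$ on $[1,4]$ of total variation $O(1)$. Hence $R^2f(x)=\int(\|x\|^2-F_s(x))\,d\mu(s)$, where
$$F_s(x)=\|x\|^2-\min\{\mathrm{dist}(x,G)^2,sR^2\}=\max\Big\{\sup_{q\in G}\big(2\langle x,q\rangle-\|q\|^2\big),\ \|x\|^2-sR^2\Big\}.$$
The first expression shows that $F_s$ is $O(1+R)$-Lipschitz on the cube. The second shows that it is convex. Splitting $\mu$ by sign and using $(r/R)^2(1+R)\le2$ gives (R2).

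For (R3), divide the cube into $O(r^{-d})$ subcubes of side $b$ and diameter at most $r/2$. If $\mathrm{dist}(\cdot,G)$ avoids $[R,2R]$ on a subcube, then $f$ is one of two constants there. Otherwise $\mathrm{dist}(\cdot,G)\in[R/2,5R/2]$ on the whole subcube $x_0+[0,b]^d$. In this case we claim that
$$F(x)=\big(\mathrm{dist}(x_0,G)-\mathrm{dist}(x_0+bx,G)\big)/b$$
lies in $\mathcal E$. It is a supremum over $q\in G$ of smooth functions with Hessian at least $-(2b/R)I\succeq-I$, so $F+\|x\|^2$ is convex. It also grows at unit rate toward a nearest point of $G$, which lies outside the subcube. This proves the claim.

Approximating both $F$ and $\mathrm{dist}(x_0,G)/R$ within $\delta/2$ determines $f$ within $\delta$ on the subcube. By Lemma 2, each subcube contributes $O(\delta^{-(d-1)/2})$ to the entropy. ∎

## 5 Constructing $\varepsilon$-Samples for Smoothed Sets

The construction starts with equal weights on $P$. It repeatedly draws tuples from Lemma 1 and shifts weight along their affine dependences, with random signs. We first analyze one round.

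### 5.1 Discrepancy for a Regular Family

Let $\Psi_0=\Psi$ for $d\ge3$, and let $\Psi_0(t)=\min\{1,t^{9/4}\}$ for $d=2$.

**Lemma 5.** *Let $X,N,\pi$ be as in Lemma 1, and let $\mathcal F$ be $r$-regular. Draw $T_1,\dots,T_M$ from $\pi$, where $M\le N$, and uniform signs $\sigma_1,\dots,\sigma_M$, all independently. Then*
$$\mathbf E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^M\sigma_i\lambda_{T_i}(f)\Big|=O\big(N\,\Psi_0(N^{-1/d}/r)\big).$$

*Proof.* Put $t=N^{-1/d}/r$. For $t\ge1/2$ the claim follows from (R1), so assume $t<1/2$. Write $\xi_f(T)=\lambda_T(f)$ on the support of $\pi$, and $S(\xi)=\sum_i\sigma_i\xi(T_i)$. Lemma 1, (R1) and (R2) give
$$|\xi_f|\le C_0t,\qquad \mathbf E_\pi|\xi_f|\le Ct^2,\qquad|\xi_f-\xi_{f'}|\le\|f-f'\|_\infty,$$
for a constant $C_0\ge1$.

*The chain.* Let $\delta_j=2^{-j}C_0t$ and $\delta_*=t^{2d/(d-1)}$. Let $J$ be the last index with $\delta_J\ge\delta_*$. For $1\le j\le J$, let $f_j$ approximate $f$ in a smallest $\delta_j$-cover of $\mathcal F$. Set $\zeta_0=0$ and
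$$\zeta_j=\mathrm{sign}(\xi_{f_j})\,\big(|\xi_{f_j}|-\delta_j\big)_+ .$$
Pointwise, $\zeta_j$ lies between $0$ and $\xi_f$, and within $2\delta_j$ of $\xi_f$. So the increment $Y_j=\zeta_j-\zeta_{j-1}$ satisfies
$$|Y_j|\le\min\{|\xi_f|,4\delta_j\}.$$
As $f$ varies, $Y_j$ ranges over a finite set $\mathcal Y_j$. Since $r^{-d}=Nt^d$, (R3) gives $\ln(2|\mathcal Y_j|)\le CNt^d\delta_j^{-(d-1)/2}$.

Let $\theta_j=\eta_j/\delta_j$, with $0<\eta_j\le1/4$ to be chosen. For $Y\in\mathcal Y_j$ we have $|\theta_jY|\le1$, and therefore
$$\mathbf E\,e^{\pm\theta_jS(Y)}=(\mathbf E_\pi\cosh\theta_jY)^M\le\exp(N\theta_j^2\,\mathbf E_\pi Y^2).$$
Summing over $Y$ and both signs, Jensen's inequality yields
$$\mathbf E\max_{Y\in\mathcal Y_j}\big(|S(Y)|-N\theta_j\mathbf E_\pi Y^2\big)\le\ln(2|\mathcal Y_j|)/\theta_j .$$
Since $\xi_f=(\xi_f-\zeta_J)+\sum_jY_j$, we obtain
$$\frac1N\mathbf E\sup_f|S(\xi_f)|\le4\delta_*+C\sum_{j=1}^J\frac{t^d\delta_j^{(3-d)/2}}{\eta_j}+16\sup_f\sum_{j=1}^J\frac{\eta_j}{\delta_j}\,\mathbf E_\pi\min\{|\xi_f|,\delta_j\}^2.\tag{2}$$

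*Levels with $\delta_j>t^2$.* Give these levels a common value $\eta_j=\eta$. For $x\ge0$ we have $\sum_j\min\{x,\delta_j\}^2/\delta_j\le4x$. So these levels contribute $O(W/\eta+\eta t^2)$ to (2), where
$$W=t^d\sum_{\delta_j>t^2}\delta_j^{(3-d)/2}=\begin{cases}O(t^{5/2})&d=2,\\ O(t^3\ln(1/t))&d=3,\\ O(t^3)&d\ge4.\end{cases}$$
In each case $W=O(t^2)$, so the choice $\eta=\min\{1/4,\sqrt W/t\}$ gives $O(t\sqrt W)$. This is $O(t^{9/4})$, $O(t^{5/2}\sqrt{\ln(1/t)})$ and $O(t^{5/2})$ respectively.

*Levels with $\delta_*\le\delta_j\le t^2$.* Take $\eta_j=\frac14(\delta_*/\delta_j)^{(d-1)/4}$, and bound the minimum in (2) by $\delta_j$. As $t^d=\delta_*^{(d-1)/2}$, level $j$ contributes $O(t^{d/2}\delta_j^{(5-d)/4})$. The sum is $O(t^{5/2})$ for $d\le4$, $O(t^{5/2}\ln(1/t))$ for $d=5$, and $O(\delta_*)$ for $d\ge6$.

For $d\ge3$ we have $d/\gamma=\min\{5/2,\,2d/(d-1)\}$, and for $d=2$ we have $\delta_*=t^4$. So every contribution to (2) is $O(\Psi_0(t))$. ∎

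### 5.2 From One Round to an Unweighted Sample

Let $1\le m\le|P|$. We maintain weights $y\in[0,1]^P$ with sum $m$, starting from $y_p=m/|P|$. A point is *alive* if $0<y_p<1$. While the number $N$ of alive points is at least $4D$, perform the following round.

1. Let $X$ be the $\lceil N/2\rceil$ lightest alive points, and let $\pi$ be given by Lemma 1.
2. Draw $M=\lceil|X|/(4D^2)\rceil$ independent tuples from $\pi$. Retain those that are disjoint from all previously drawn tuples of this round.
3. For each retained $T$, let $a_T$ be the largest $a$ such that both $y+a\lambda_T$ and $y-a\lambda_T$ lie in $[0,1]^P$. Add $\pm a_T\lambda_T$ to $y$, with an independent uniform sign.

At the end, round the remaining alive weights to $0$ or $1$ while preserving their sum, which is an integer. Let $Q_m$ be the set of the $m$ points of weight $1$.

Shifting weight along linear dependences is familiar from zonotope approximation [BL, Mat]. Restricting each round to the lighter points follows [Sie].

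**Theorem 1.** *For every $r$ and every $r$-regular family $\mathcal F$,*
$$\mathbf E\,\mathrm{err}(Q_m,\mathcal F)=O\big(\Psi(m^{-1/d}/r)\big).$$

*Proof.* Put $t=m^{-1/d}/r$. By (R1) we may assume $t\le1$.

A drawn tuple meets an earlier one with probability at most $(M-1)D\cdot2D/|X|\le1/2$. For a retained tuple, at least one of the two signs sends a weight to $0$ or $1$, where it stays. So, conditioned on the past, a round removes at least $M/4=\Omega(N)$ alive points in expectation. The rounds that start with $N\in[2^i,2^{i+1})$ remove at most $2^{i+1}$ points in total. Hence the expected number of such rounds is $O(1)$.

Every point of $X$ has weight at most $\min\{1,2m/N\}$. Summing $a_T|\lambda_p|\le y_p$ over $p\in T$ gives $a_T\le D\min\{1,2m/N\}$. Set $a_i=a_{T_i}$ if the $i$th tuple is retained, and $a_i=0$ otherwise. Retained tuples are disjoint, so the $a_i$ do not depend on the signs of this round.

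The quantity $\mathbf E_\sigma\sup_f|\sum_i\sigma_ia_i\lambda_{T_i}(f)|$ is convex and even in each $a_i$. We may therefore replace every $a_i$ by its upper bound. By Lemma 5, the conditional expectation of the largest change in $\sum_py_pf(p)$ over $f\in\mathcal F$ is
$$O\big(\min\{N,m\}\,\Psi_0(N^{-1/d}/r)\big).$$
The final rounding changes each such sum by $O(1)$.

Put $s_i=2^{-i/d}/r$, so that $2^i/m=(t/s_i)^d$. Summing over the rounds and dividing by $m$ gives
$$\mathbf E\,\mathrm{err}(Q_m,\mathcal F)\le\frac Cm+C\sum_{s_i\le t}\Psi_0(s_i)+Ct^d\sum_{s_i>t}s_i^{-d}\,\Psi_0(s_i).$$
Here $1/m\le t^d\le\Psi(t)$, and the first sum is $O(\Psi_0(t))=O(\Psi(t))$. For $d\ge3$ we have $d/\gamma<d$, so the second sum decreases geometrically from $s_i\approx t$ and contributes $O(\Psi(t))$. For $d=2$ the second sum is $O(1)$, because $9/4>2$, and it contributes $O(t^2)=O(\Psi(t))$. ∎

### 5.3 $\varepsilon$-Samples for Smoothed Convex Sets

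By Lemma 3 and Theorem 1, $\mathbf E\,\mathrm{err}(Q_m,\mathcal C_w)=O(w^{-1}m^{-1/\gamma}\log^\kappa(2m))$. Solving for $m$, and taking $Q=P$ if $m>|P|$, proves the following.

**Theorem 2.** *Every $(P,\mathcal C_w)$ has an $\varepsilon$-sample of size*
$$O\Big(\Big(\frac1{w\varepsilon}\log^\kappa\frac1{w\varepsilon}\Big)^{\gamma}\Big).$$

### 5.4 Generalization to Arbitrary Sets

**Theorem 3.** *For a kernel of order $\beta$, every $(P,\mathcal A_w)$ has an $\varepsilon$-sample of size*

- *$O(w^{-d}\varepsilon^{-d/\beta})$ if $d/\beta>\gamma$,*
- *$O\big(w^{-d}(\varepsilon^{-1}\log^{\kappa+1}(1/\varepsilon))^\gamma\big)$ if $d/\beta=\gamma$,*
- *$O\big(w^{-d}(\varepsilon^{-1}\log^{\kappa}(1/\varepsilon))^\gamma\big)$ if $d/\beta<\gamma$.*

*Proof.* By (1), it suffices to treat the functions $k(\mathrm{dist}(\cdot,G)/w)$. Write
$$1-k(z)=\sum_{j\in\mathbb Z}g_j(z/2^j),\qquad g_j(z)=-\int_0^{2^jz}k'\cdot\mathbf 1_{[2^j,2^{j+1})}.$$
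The derivative $g_j'$ vanishes outside $[1,2]$. Its total variation is $O(2^{j\beta})$ for $j\le0$ by (K2), and $O(2^{-j})$ for $j>0$ by (K1).

Normalize each nonzero $g_j$, and apply Lemma 4 with $R=2^jw$ and then Theorem 1. The sample $Q_m$ is the same at every scale, so the expected errors add. With $t=m^{-1/d}/w\le1/2$, the scales $j>0$ contribute $O(\Psi(t))$ in total. Hence
$$\mathbf E\,\mathrm{err}(Q_m,\mathcal A_w)\le C\sum_{i\ge0}2^{-i\beta}\,\Psi(2^it).$$
This is $O(t^\beta)$ if $\beta<d/\gamma$, it is $O(\Psi(t)\ln(1/t))$ if $\beta=d/\gamma$, and it is $O(\Psi(t))$ if $\beta>d/\gamma$. Now solve for $m=(wt)^{-d}$. ∎

## 6 Lower Bounds

The main task is to show that the exponent $2d/5$ is necessary. Here is the intuition. Cutting a cap of radius $h$ from a ball changes the distance function by about $h^2$ along a tube of width $h$. In a grid of spacing $h$, the tube holds about $1/h$ points, and a random subset has relative imbalance about $h^{1/2}$ in it. Caps can be cut independently, so these effects add up to an error of $h^{5/2}$. We must show that no sample much smaller than the grid can reproduce the imbalances of all tubes.

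Throughout this section, fix an interval $[a,b]\subset(0,1)$ on which $k'\le-c$. It exists because $k'$ has bounded variation and $k$ is not constant on $[0,1]$.

### 6.1 Cutting Caps

The use of disjoint caps goes back to Dudley [Dud] and Schmidt [Sch]. Let $B$ be the unit ball and let $h>0$ be small. For a unit vector $u$, let $B_u=\{x\in B:\langle x,u\rangle\le\cos h\}$. Call a set $U$ of unit vectors *separated* if all its pairwise angles exceed $2h$. Put $B_U=B\cap\bigcap_{u\in U}B_u$.

**Lemma 6.** *If $U$ is separated and $x\notin B$, then*
$$v_B(x)-v_{B_U}(x)=\sum_{u\in U}\big(v_B(x)-v_{B_u}(x)\big).$$
*The term of $u$ vanishes unless $\angle(x,u)<h$.*

*Proof.* The point of $B$ nearest to $x$ is $x/\|x\|$, and it lies in $B_u$ when $\angle(x,u)\ge h$. This proves the second claim, and it proves the first when all the angles are at least $h$.

Otherwise exactly one $u\in U$ has $\angle(x,u)<h$. The point of $B_u$ nearest to $x$ then lies on the flat face of $B_u$, since otherwise it would be a local, hence global, minimizer over $B$. The closed caps are disjoint, so this face is contained in $B_U$. Thus $\mathrm{dist}(x,B_U)=\mathrm{dist}(x,B_u)$. ∎

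For a finite set $X$, we view functions as vectors in $\mathbb R^X$. A bounded random vector $\varphi\in\mathbb R^X$ defines the seminorm $\|g\|_\varphi=\mathbf E|\langle g,\varphi\rangle|$ and the matrix $\Gamma=\mathbf E\,\varphi\varphi^{\mathsf T}$. We write $\|\Gamma\|_F$ for the Frobenius norm.

**Lemma 7.** *Let $d\ge3$ and $w=1$. For every small $h$ there are a set $X$ of $n=\Theta(h^{-d})$ points in a unit cube and a bounded random vector $\varphi\in\mathbb R^X$ such that*

1. *$\mathbf E\|\varphi\|\ge c$,*
2. *$\|\Gamma\|_F^2\le C/n$, and*
3. *$\sup_{v\in\mathcal C_1}|\langle g,v\rangle|\ge c\,nh^{5/2}\|g\|_\varphi$ for all $g\in\mathbb R^X$.*

*Proof.* Let $\rho=(b-a)/8$, and let $X$ consist of the points of $h\mathbb Z^d$ within distance $\rho$ of the origin. Choose $o$ uniformly from the ball of radius $\rho$ around $(1+\frac{a+b}2)e_1$. Independently, choose a uniform unit vector $u$. Define
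$$\varphi(x)=h^{-3/2}\big(v_B(x-o)-v_{B_u}(x-o)\big).$$

Write $z=x-o$ and $\alpha=\angle(z,u)$. Then $\mathrm{dist}(z,B)=\|z\|-1\in[a+2\rho,b-2\rho]$. Since $(\cos h)B\subset B_u\subset B$, cutting the cap increases this distance by at most $1-\cos h\le h^2/2$. Since $\mathrm{dist}(z,B_u)\ge\langle z,u\rangle-\cos h$, the increase is at least
$$(1-\cos h)-\|z\|(1-\cos\alpha)\ge h^2/3-\alpha^2.$$
The kernel has slope between $-C$ and $-c$ on $[a,b]$, so
$$c\sqrt h\cdot\mathbf 1[\alpha\le h/2]\ \le\ \varphi(x)\ \le\ C\sqrt h\cdot\mathbf 1[\alpha<h].\tag{3}$$

*Property 1.* The support of $\varphi$ lies within $2h$ of a line, so it has $O(1/h)$ points and $\|\varphi\|\le C$. By (3), $\mathbf E\|\varphi\|^2\ge cn\cdot h\cdot h^{d-1}\ge c$. Hence $\mathbf E\|\varphi\|\ge \mathbf E\|\varphi\|^2/C\ge c$.

*Property 2.* Suppose $x\ne y$ are both in the support. Then $\angle(x-o,y-o)\le2h$, so the triangle $oxy$ has area at most $4h$. Thus $o$ is within $8h/\|x-y\|$ of the line $xy$, an event of probability $O((h/\|x-y\|)^{d-1})$. Given $o$, the point $x$ is in the support with probability $O(h^{d-1})$. Therefore, for all $x,y\in X$,
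$$0\le\Gamma_{xy}\le Ch^d\,(1+\|x-y\|/h)^{-(d-1)}.$$
The series $\sum_{j\in\mathbb Z^d}(1+\|j\|)^{-2(d-1)}$ converges for $d\ge3$. So $\|\Gamma\|_F^2\le Cnh^{2d}\le C/n$.

*Property 3.* Fix $o$ and a separated set $U$ of $\Omega(h^{1-d})$ directions. Split $U$ into $U_+$ and $U_-$ by the sign of $\langle g,\varphi_{o,u}\rangle$. By Lemma 6,
$$h^{3/2}\sum_{u\in U}|\langle g,\varphi_{o,u}\rangle|=\langle g,\ v_{o+B_{U_-}}-v_{o+B_{U_+}}\rangle\le2\sup_{v\in\mathcal C_1}|\langle g,v\rangle|.$$
Average over $o$ and over a uniformly random rotation of $U$. The left side becomes $h^{3/2}|U|\,\|g\|_\varphi\ge cnh^{5/2}\|g\|_\varphi$. ∎

### 6.2 From Tubes to Sample Size

The next lemma shows that the sign vectors cannot be covered by few balls of the seminorm. Its use of $\|\Gamma\|_F$ is in the spirit of the trace bound of Chazelle and Lvov [CL].

**Lemma 8.** *Let $Z\subset\mathbb R^n$ be finite. Suppose that every $s\in\{\pm1\}^n$ has $\|s-z\|_\varphi\le\delta$ for some $z\in Z$. Then*
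$$\frac1{\sqrt2}\,\mathbf E\|\varphi\|\le2\delta+2\big(2\|\Gamma\|_F^2\ln|Z|\big)^{1/4}.$$

*Proof.* Put $y_z=\mathbf E[\mathrm{sign}\langle z,\varphi\rangle\,\varphi]$. Then $\langle z,y_z\rangle=\|z\|_\varphi$, and for every $g$,
$$|\langle g,y_z\rangle|\le\|g\|_\varphi\le(g^{\mathsf T}\Gamma g)^{1/2}.\tag{4}$$
Consequently $\|s\|_\varphi\le2\delta+\max_z\langle s,y_z\rangle$ for every sign vector $s$. Now choose $s$ uniformly at random. Khintchine's inequality gives $\mathbf E\|s\|_\varphi\ge\mathbf E\|\varphi\|/\sqrt2$.

For $\theta>0$, let $L$ be the orthogonal projection onto the eigenspaces of $\Gamma$ with eigenvalue at most $\theta$. Taking $g=Ly_z$ in (4) gives $\|Ly_z\|\le\sqrt\theta$. The subgaussian maximal inequality then yields
$$\mathbf E\max_z\langle Ls,y_z\rangle\le\sqrt{2\theta\ln|Z|}.$$
Taking $g=s-Ls$ in (4), and writing $\mu_i$ for the eigenvalues of $\Gamma$, we also get
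$$\mathbf E\max_z\langle s-Ls,y_z\rangle\le\Big(\sum_{\mu_i>\theta}\mu_i\Big)^{1/2}\le\frac{\|\Gamma\|_F}{\sqrt\theta}.$$
Add the two bounds and optimize over $\theta$. ∎

**Theorem 4.** *For every $w\le1$ there is a set $P\subset[0,1]^d$ for which every $\varepsilon$-sample of $(P,\mathcal C_w)$ has size*
$$\Omega\big(\varepsilon^{-\gamma}+(w\varepsilon)^{-(d-1)/2}\big).$$

*Proof.* We give three constructions and use the best one.

*The bound $\varepsilon^{-2d/5}$ for $d\ge3$.* By scaling down, it suffices to treat $w=1$. Take $X$ and $\varphi$ from Lemma 7, with $h^{5/2}=C_1\varepsilon$ for a large constant $C_1$. Suppose that every nonempty $P\subset X$ has an $\varepsilon$-sample of size at most $\eta n$, where $\eta\le1$, and fix one such sample for each $P$.

Group the subsets of $X$ by their size and their sample, with the empty set in its own group. There are at most $(n+1)(e/\eta)^{\eta n}$ groups. Encode $P$ by the sign vector $2\cdot\mathbf 1_P-\mathbf 1$, and let $Z$ contain one vector from each group.

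If $s$ and $z$ are in the same group, then $|\langle s-z,v\rangle|\le4\varepsilon n$ for all $v\in\mathcal C_1$. By property 3 of Lemma 7, $\|s-z\|_\varphi\le C/C_1$. For large $C_1$, Lemma 8 and properties 1 and 2 give $\ln|Z|\ge cn$. Hence $\eta$ is at least a positive constant, while $n=\Theta(\varepsilon^{-2d/5})$.

*The bound $(w\varepsilon)^{-(d-1)/2}$.* Let $h^2=C_1w\varepsilon$. Take a separated set $U$ of $\Omega(h^{1-d})$ directions within angle $1/4$ of $e_1$. The set $P=(1+aw)U$ fits in a unit cube.

Given $Q$ with $|Q|\le|P|/2$, cut from $B$ the caps in the directions of $P\setminus Q$. By Lemma 6, the resulting range has value $k(a)/2$ on $Q$. On $P\setminus Q$ its value is $\frac12k(a+(1-\cos h)/w)$, which is at most $k(a)/2-3\varepsilon$ for large $C_1$. So the error exceeds $\varepsilon$.

*The bound $1/\varepsilon$.* Let $n=\lfloor1/(5\varepsilon)\rfloor$. Put $n-1$ points on the boundary of a halfspace, and one point outside it at distance $w$. The two values of the smoothed halfspace differ by $(1-k(1))/2\ge1/4$. If $|Q|\le n/2$, the share of the last point in $Q$ is either $0$ or at least $2/n$. So the error is at least $1/(4n)>\varepsilon$. ∎

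The first construction only counts the possible summaries. So for $d\ge3$, any data structure that reports $\mathrm{sde}_P(K)$ within $\varepsilon$ for all convex $K$ needs $\Omega(\varepsilon^{-2d/5})$ bits.

### 6.3 Lower Bounds for Arbitrary Sets

**Theorem 5.** *For a kernel of order $\beta$ and every $w\le1$, there is a set $P\subset[0,1]^d$ for which every $\varepsilon$-sample of $(P,\mathcal A_w)$ has size*
$$\Omega\big(w^{-d}\varepsilon^{-\max\{\gamma,\,d/\beta\}}\big).$$

*Proof.* First let $P$ be the grid of spacing $h=C_1w\varepsilon^{1/\beta}$, and let $|Q|\le|P|/2$. The range $A=Q$ has value $1/2$ on $Q$ and at most $k(h/w)/2$ on $P\setminus Q$. By (K2), the error exceeds $\varepsilon$ for large $C_1$. This gives the exponent $d/\beta$. It also settles the Gaussian, since $d/2\ge\gamma$.

Now assume that $k$ vanishes on $[1,\infty)$. Then $v_A(p)$ depends only on the part of $A$ within distance $w$ of $p$. By Theorem 4 and scaling, some $P_0\subset[0,w]^d$ has no $10\varepsilon$-sample for $\mathcal C_w$ of size at most $m_0=\Omega(\varepsilon^{-\gamma})$. Let $P$ be the union of $M=\Omega(w^{-d})$ translates $P_i$ of $P_0$, lying in cubes at pairwise distance at least $5w$.

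Suppose $|Q|\le Mm_0/2$. Put $Q_i=Q\cap P_i$ and $\theta_i=M|Q_i|/|Q|$. The signed error of a range $A$ is the average over $i$ of
$$E_i(A)=\mathrm{sde}_{P_i}(A)-\theta_i\,\mathrm{sde}_{Q_i}(A),$$
where the second term is $0$ if $Q_i$ is empty.

At least $M/2$ indices have $|Q_i|\le m_0$. Each of them has a convex set $K_i$ with $|E_i(K_i)|>5\varepsilon$. Indeed, if $|1-\theta_i|>5\varepsilon$, take $K_i=\mathbb R^d$. Otherwise, take a set on which $Q_i$ fails to be a $10\varepsilon$-sample of $P_i$.

At least $M/4$ of these errors have the same sign. For those indices, intersect $K_i$ with the $2w$-neighborhood of its cube, and let $A$ be the union of the resulting sets. Then $v_A=v_{K_i}$ on the selected copies, and $v_A=0$ on the others. So the error of $A$ exceeds $5\varepsilon/4$. ∎

Theorems 2–5 determine the exponent of $1/\varepsilon$ in scenarios (S1) and (S2). They also address (S3), since the distribution of $Q_m$ depends only on $P$ and $m$. We leave open the logarithmic factors in Theorems 2 and 3, and the dependence on $w$ for convex sets when $d\le4$.
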